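# On the Product Knapsack Problem with Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract** The Product Knapsack Problem asks to maximize a product of signed item profits under a capacity constraint. We add interactions among the items. Each item receives a label from a fixed finite set. Its individual profit and weight are arbitrary functions of a status determined by the label. The product also contains signed factors from a fixed finite set Γ. We assume that the nonzero absolute values of these factors are powers of one base, and that instances may prescribe labels and require items to have equal statuses. For every such Γ we determine the complexity of finding a solution of maximum positive value. If an algebraic condition holds, there are a pseudo-polynomial exact algorithm and a fully polynomial-time approximation scheme. Otherwise the problem is strongly NP-hard under Turing reductions. The condition does not involve the signs. For binary selection problems we make it explicit and remove the assumption on the base.

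**Keywords** Knapsack problem · Dynamic programming · Complexity · Valued constraint satisfaction

## 1 Introduction

In the *Product Knapsack Problem* (PKP) one selects items of total weight at most $C$ so as to maximize the product of their profits, which may be negative. D'Ambrosio, Furini, Monaci and Traversi [8] introduced the problem with the election of a committee in mind, and solved it by dynamic programming. It is weakly NP-hard [10, 15] and has a fully polynomial-time approximation scheme (FPTAS) [15].

The items of PKP interact in the objective function only through the sign of the product. The paper [8] ends by proposing the study of other interrelations among the selected items. We ask which local interactions preserve the good behavior of PKP.

Fix a finite set $A$ of *labels*, a set $B$ of *statuses* and a surjection $\pi:A\to B$. For example, the status may tell whether a candidate is elected, and the label may also specify a role. Fix a finite set $\Gamma$ of *interactions*, i.e., functions $\varphi:A^r\to\mathbb Q$ of arity at most $d$, where $d\ge1$. The problem is the following.

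(PKP(Γ)) *input*: Items $1,\dots,n$, with profits $p_j:B\to\mathbb Q$ and weights $w_j:B\to\mathbb Z_{\ge0}$; a capacity $C$; a list of factors $\varphi(x_{j_1},\dots,x_{j_r})$ with $\varphi\in\Gamma$; a list of *pins* $x_j=a$ and *ties* $\pi(x_i)=\pi(x_j)$.

*objective*: Among the $x\in A^n$ that satisfy the pins, the ties and $\sum_jw_j(\pi(x_j))\le C$, maximize the product of the profits $p_j(\pi(x_j))$ and of the listed factors, or report that no such $x$ has a positive product.

PKP is the case $A=B=\{0,1\}$, $\Gamma=\emptyset$, $p_j(0)=1$, $w_j(0)=0$, without pins or ties.

Except in Corollary 1, we assume that the nonzero values of all $|\varphi|$, $\varphi\in\Gamma$, are integer powers of one rational $q>1$. Thus $c_\varphi=-\log_q|\varphi|$ takes values in $\mathbb Z\cup\{\infty\}$. The individual profits are not restricted.

*The criterion.* We regard a constraint as a cost function with values $0$ and $\infty$. Let $\Gamma^+$ consist of:

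- the costs $c_\varphi$, the pins and the tie;
- for each $\alpha\in B$, the unary cost equal to 1 if $\pi(x)=\alpha$ and to 0 otherwise;
- for each pair $\alpha\ne\beta$ in $B$, the *opposition* constraint $\{\pi(x),\pi(y)\}=\{\alpha,\beta\}$.

An operation $t:A^m\to A$, $m\ge2$, is *cyclic* if it is invariant under cyclic shifts of its arguments. Operations act on tuples coordinatewise. A *cyclic fractional polymorphism* of a set of cost functions is a probability distribution $\omega$ on cyclic $m$-ary operations such that every $\rho$ in the set satisfies
$$\mathbb E_{t\sim\omega}\,\rho\big(t(x^1,\dots,x^m)\big)\le\frac1m\sum_{l=1}^m\rho(x^l)\qquad\text{for all }x^1,\dots,x^m.\tag{1}$$

**Theorem 1** *Let the nonzero absolute values in $\Gamma$ be powers of one base.*

*(a) If $\Gamma^+$ has a cyclic fractional polymorphism, then PKP(Γ) can be solved in time polynomial in $C$ and the input size, and it has an FPTAS. If $|B|=1$, it can be solved in polynomial time.*

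*(b) Otherwise PKP(Γ) is strongly NP-hard under Turing reductions, and it has no polynomial-time constant-factor approximation unless P = NP.*

For $|B|\ge2$ the problem contains PKP, so in case (a) it is weakly NP-hard.

**Corollary 1** *Let $A=B=\{0,1\}$ and let $\Gamma$ be any finite set of rational-valued interactions. Suppose every $|\varphi|$ is a product of non-negative rational unary functions and indicators of equalities and disequalities. Then PKP(Γ) has a pseudo-polynomial algorithm and an FPTAS, whatever the signs are. Otherwise it is strongly NP-hard.*

At the other extreme, $|B|=1$, the capacity plays no role. Theorem 1 then says that a tractable valued constraint satisfaction problem with pins stays tractable when a global equation of bounded degree modulo 2 is added.

*Related classifications.* With one status and no negative factors, the criterion is the known one for valued constraint satisfaction [4, 11, 12, 17], which we use. Yamakami [16] classifies the approximability of Boolean products without signs or capacity. Bulatov and Marx [5] classify unweighted constraints together with global cardinality constraints.

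Positivity of the product is a parity condition. Such conditions are known to be tractable for cuts [14], for submodular set functions [13] and for tractable Boolean constraints [3]. Extending the last result to larger domains is raised in [3]. Testing whether a rational polynomial of bounded degree vanishes on all solutions of an unweighted instance was studied in [6] and recently classified [18]. These classifications do not cover costs, signs and a capacity together.

*Paper contribution.* Section 2 separates the sign from the absolute value and associates a polyhedron with the costs. Section 3 treats the sign: the best positive solution becomes optimal among all solutions once a bounded number of labels is pinned. Section 4 shows that the feasible status vectors have a tree structure. Section 5 gives the dynamic programming algorithm and the hardness proofs. Section 6 concludes.

## 2 Mathematical formulations

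### 2.1 Costs and signs

Let $c(x)$ be the sum of the costs $c_\varphi$ of the listed factors. We put $c(x)=\infty$ if $x$ violates a pin or a tie, or if some $p_j(\pi(x_j))$ is zero. The absolute value of the objective is
$$q^{-c(x)}\prod_j|p_j(\pi(x_j))|.$$

A function with values in $\mathbb F_2$ has *degree at most $d$* if it is a sum of functions of at most $d$ coordinates each. Let $f(x)$ be one plus the number of negative factors and profits, modulo 2. Then $f$ has degree at most $d$, and a solution of finite cost has positive value exactly when $f(x)=1$.

For a finite set $\Phi$ of cost functions with values in $\mathbb Q\cup\{\infty\}$, VCSP(Φ) is the problem of minimizing a sum of functions from $\Phi$. We use three known results.

**(K1)** [12] If $\Phi$ contains all pins and has no cyclic fractional polymorphism, then VCSP(Φ) is NP-hard.

**(K2)** [4, 11, 17] If $\Phi$ contains all pins and has one, then VCSP(Φ) is solvable in polynomial time.

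**(K3)** [11] The *basic relaxation* of an instance chooses a distribution on labels for each variable, and for each term a distribution on tuples with these marginals. It minimizes the total expected cost. Restrict each variable to the labels it takes in solutions of finite cost. If $\Phi$ has a cyclic fractional polymorphism, the relaxation then has the same optimal value as the instance.

Except in Sects. 4.1 and 5.2, we fix a cyclic fractional polymorphism $\omega$ of $\Gamma^+$. We take it rational, since (1) is a rational linear system. The pins force its operations to be idempotent, i.e., $t(a,\dots,a)=a$. The tie forces them to induce operations on $B$. The status indicators sum to a constant, so every real function of one status satisfies (1) with equality.

### 2.2 Faces and cells

An *algebra* is a nonempty set $R\subseteq A^I$, with $I$ finite, that is closed under the operations in the support of $\omega$. We write $R_K$ for its projection on $K\subseteq I$, and $R[a]$ for the set of its elements that extend a partial assignment $a$.

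Call $\rho:R\to\mathbb R$ *convex* if it satisfies (1). For example, $c$ is convex on the algebra of solutions of finite cost. The convex functions form a rational polyhedral cone. Call $\rho$ *interior* if it lies in the relative interior of this cone. Equivalently, for each convex $\sigma$, the function $\rho-\varepsilon\sigma$ is convex for small $\varepsilon>0$.

A *face* of $R$ is the set of minimizers of a convex function. A *cell* is the set of minimizers of an interior function. Each face $G$ is an algebra, and is the zero set of a convex function $\rho_G\ge0$.

These notions have a geometric meaning. Let $\hat x$ denote evaluation at $x$, as a functional on the span of the convex functions. Let $P(R)$ be the sum of $\operatorname{conv}\{\hat x:x\in R\}$ and the dual cone of the convex functions. This is a pointed polyhedron. The linear functions bounded below on it are the convex functions, and those with a bounded set of minimizers are the interior ones. Hence
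$$E\mapsto\operatorname{conv}\{\hat x:x\in E\}$$
is a bijection between the cells of $R$ and the bounded faces of $P(R)$.

The cells that correspond to extreme points are the *vertices* of $R$. A vertex may have several elements, but all convex functions are constant on it. Every face contains a vertex.

For distributions on $R$, write $\mu\preceq\nu$ if $\mathbb E_\mu\rho\le\mathbb E_\nu\rho$ for all convex $\rho$. Call $\mu$ *stable* if it is supported in a cell. Let $\delta_x$ be the point mass at $x$.

**Observation 1** *Let $h:R\to R'$ be a surjective homomorphism.*

*(i) If $\sigma$ is convex on $R'$, then $\sigma\circ h$ is convex. If $\rho$ is convex on $R$, then so is its value function $y\mapsto\min\{\rho(x):h(x)=y\}$.*

*(ii) Images, preimages and nonempty intersections of faces are faces. A face contained in a cell is a cell.*

*(iii) The map $h$ preserves cells, vertices, stability and the order $\preceq$.*

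*(iv) For every $x\in R$ there is a stable $\mu\preceq\delta_x$.*

*Proof* Item (i) follows from (1). Item (ii) follows from (i) and by adding the defining functions.

If $\rho-\varepsilon\,\sigma\circ h$ is convex, so is its value function. Hence value functions of interior functions are interior. Together with (i), this gives (iii).

For (iv), minimize an interior function over the points of $P(R)$ below $\hat x$ in the order of the dual cone. A minimizer in the relative interior of an unbounded face could be moved further down. So the minimizer lies in a bounded face. □

## 3 The sign of the product

### 3.1 Selecting a point in each cell

We need to choose points in the cells by a rule that treats each coordinate separately.

**Proposition 1** *Let $R\subseteq A^I$ be an algebra and let $z$ lie in a vertex $V$. There are maps $v_1,\dots,v_4$ from the cells of $R$ to $R$ such that:*

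*(i) $v_h(E)$ lies in a vertex contained in $E$;*

*(ii) for each $h$ and $i\in I$, the label $v_h(E)_i$ depends only on $E_i$;*

*(iii) $v_h(V)=z$ for all $h$, and for each cell $E\supsetneq V$ some $v_h(E)$ is outside $V$.*

*Proof* An *$l$-ary map* is a family $g=(g_i)_{i\in I}$ of functions $g_i:R_i^l\to R_i$ with $g(R^l)\subseteq R$. It is *admissible* if $g(G^l)\subseteq G$ for every face $G$. It is *symmetric* if it does not depend on the order of its arguments.

*Step 1: admissible maps.* The $l$-ary maps form an algebra, and so do the symmetric ones. Both algebras contain the constant maps. So in both, evaluation at $\mathbf x=(x^1,\dots,x^l)\in R^l$ is a homomorphism onto $R$.

The admissible maps are the minimizers of $\sum_G\sum_{\mathbf y\in G^l}\rho_G(g(\mathbf y))$. Therefore
$$\{g(\mathbf x):g\text{ admissible}\}\ \text{ is a face of }R.\tag{2}$$

Next we find a distribution $\eta_l$ on symmetric maps, all of whose values lie in vertices, such that
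$$\mathbb E_{g\sim\eta_l}\,\rho(g(\mathbf x))\le\frac1l\sum_j\rho(x^j)\qquad\text{for all }\mathbf x\text{ and all convex }\rho.\tag{3}$$

Take rational convex functions $\rho_{\mathbf x}$, one for each $\mathbf x\in R^l$. Minimizing $\sum_{\mathbf x}\rho_{\mathbf x}(g(\mathbf x))$ over symmetric maps is a VCSP instance, with one variable for each $i$ and each $l$-element multiset in $R_i$. The constant maps show that this variable takes every label of $R_i$ in a solution of finite cost.

The empirical distributions of the multisets and of the tuples $\mathbf x$ form a feasible solution of the basic relaxation. By (K3), some $g$ has cost at most $\sum_{\mathbf x}\frac1l\sum_j\rho_{\mathbf x}(x^j)$. We may take $g$ in a vertex of the algebra of symmetric maps, so that its values lie in vertices of $R$. The minimax theorem, applied to finitely many generators of the cone, now gives $\eta_l$.

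By (3) for the functions $\rho_G$, the maps in the support of $\eta_l$ are admissible. Moreover, *(3) is an equality when $x^1,\dots,x^l$ lie in one cell*. Indeed, equality holds for an interior function $\rho_0$ defining the cell, and (3) applies to both $\rho$ and $\rho_0-\varepsilon\rho$.

*Step 2: one point for each vertex.* Choose an admissible unary map $r$ with smallest image. Replacing it by a power, assume $r\circ r=r$. Put $R^\circ=r(R)$. In the rest of this proof, the operations of $R^\circ$ are the maps $r\circ g$ with $g$ admissible. Subalgebras and homomorphisms refer to these operations.

By minimality, the unary operations of $R^\circ$ form a permutation group $\{\sigma_1,\dots,\sigma_l\}$. For symmetric admissible $g$, the unary operation $x\mapsto rg(\sigma_1x,\dots,\sigma_lx)$ is constant on orbits. It is also injective, so the group is trivial. Hence all operations of $R^\circ$ are idempotent.

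For $x\in R^\circ$, let $G_x$ be the face (2) with $l=1$. It is the smallest face containing $x$, and $r(G_x)=\{x\}$. Since $r$ preserves each vertex inside $G_x$, the face $G_x$ is itself a vertex. Thus $R^\circ$ consists of exactly one point from each vertex. In particular, some admissible unary map $e$ satisfies $e(r(z))=z$.

Apply (2) to a list of all elements of a subalgebra of $R^\circ$. This shows that the subalgebras are exactly the sets $G\cap R^\circ=r(G)$, for faces $G$. So, for a cell $E$, the set $r(E)$ can be identified with the extreme points of a polytope, and its subalgebras with the faces of that polytope.

Let $\mathcal X$ be the class of homomorphic images of the algebras $r(E)$. It is closed under subalgebras and homomorphic images.

*Step 3: two commutative operations.* Consider the bounded edges of $P(R)$ as pairs in $R^\circ$. For $g\sim\eta_2$, the commutative operation $rg$ selects each endpoint of an edge with probability $1/2$. Fix one such operation $s$. We claim that some commutative operation $\bar s$ disagrees with $s$ on every edge.

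On two given edges, the probability of disagreeing twice equals that of agreeing twice, which is positive. Suppose that edges $1,\dots,k$, with $k\ge3$, form a minimal set on which simultaneous disagreement is impossible. Let $t_j$ disagree on all of them except edge $j$. Then $t_1(t_2(x,y),t_3(x,y))$ disagrees on all $k$ edges, a contradiction.

Call distinct $x,y\in X\in\mathcal X$ *neighbors* if $\{s(x,y),\bar s(x,y)\}=\{x,y\}$. No proper face of a polytope contains an extreme point together with all adjacent ones. This property passes to images:

(N) *A subalgebra of $X\in\mathcal X$ that contains a point and all its neighbors equals $X$.*

Also, *members of $\mathcal X$ have no nontrivial automorphisms*. Let $\sigma$ be an automorphism of an image $X$ of $r(E)$, and let $\mathbf x$ list one preimage of each element of $X$. For symmetric $g$, the image of $rg(\mathbf x)$ is fixed by $\sigma$. The preimage of the set of fixed points is $G\cap R^\circ$ for a face $G$. Equality in (3) for $\rho_G$ puts all of $\mathbf x$ in $G$, so $\sigma$ is the identity.

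*Step 4: algebras without ideals.* An *$s$-ideal* of $X$ is a nonempty subalgebra $Y$ with $s(Y,X)\subseteq Y$. Two $s$-ideals intersect, so there is a least one. Call $X$ *reduced* if it has no proper $s$-ideal. Images of reduced algebras are reduced. Reductions of this kind, and the passage to a center below, are standard in absorption theory [1, 17].

(L) *Let $X,Y\in\mathcal X$ be reduced. If a subalgebra $L\subseteq X\times Y$ is a connected bipartite graph on $X\sqcup Y$, then $L=X\times Y$.*

First suppose that $L$ has no isolated point and has a *center*, say $x_0\in X$, that is related to the whole other side. Write $L(x)$ for the subalgebra of points related to $x$.

Let $x$ be a neighbor of $x_0$. If $s(x_0,x)=x$, then $L(x)$ is an $s$-ideal, so $L(x)=Y$. Otherwise $\bar s(x_0,x)=x$. In both cases $L(x)$ is an $\bar s$-ideal. These sets therefore have a common point $y_0$, which is a center by (N).

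By symmetry, each neighbor $y$ of $y_0$ is a center or satisfies $\bar s(y_0,y)=y$. If neither $x$ nor $y$ is a center, then
$$(x,y)=\bar s\big((x,y_0),(x_0,y)\big)\in L.$$
So all neighbors of $x_0$ are related to all neighbors of $y_0$. Two applications of (N) give $L=X\times Y$.

Now suppose $L$ is connected and proper. We may assume that any two points of $X$ are related to a common point. If not, replace $L$ by the last proper relation obtained by repeatedly squaring $L\circ L^{-1}$, and $Y$ by $X$. There is no center, so take a smallest set $\{x_0,\dots,x_k\}$ not related to a common point. Then $k\ge2$. The relation
$$\{(a,b):a,b,x_2,\dots,x_k\text{ are related to a common point}\}$$
is a proper symmetric subalgebra of $X^2$ with center $x_2$. This contradicts the first case and proves (L).

We deduce the following independence property.

(I) *Let $X\in\mathcal X$ be reduced and $\phi:X\to Y$ a surjective homomorphism. Let $\theta_1,\dots,\theta_k$ be distinct maximal congruences not containing $\ker\phi$. Then $X\to Y\times\prod_jX/\theta_j$ is surjective.*

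Let $D$ be simple and consider a subalgebra of $Z\times D$ that projects onto both factors, with $Z,D\in\mathcal X$ reduced. Connectivity defines a congruence of $D$. By (L), the subalgebra is either the full product or the graph of a homomorphism $Z\to D$.

By induction on $k$, it therefore suffices to show that a surjective homomorphism $\chi:Z_1\times Z_2\to D$ depends on one factor only. Suppose it does not. By the alternative just stated, all maps $\chi(x,\cdot)$ and $\chi(\cdot,y)$ are surjective.

Fix $y$. By (N), there are neighbors $x,x'$ with $a=\chi(x,y)\ne a'=\chi(x',y)$. Choose $y'$ with $\chi(x,y')=a'$, and $t\in\{s,\bar s\}$ with $t(x,x')=x$. Then $t(a,a')=a$. We have
$$t\big((x,y'),(x,y)\big)=t\big((x,y'),(x',y)\big).$$
But $\chi$ maps the left side to $a$ and the right side to $a'$. This proves (I).

*Step 5: the selection.* Mark one element in each isomorphism type of nontrivial simple algebra in $\mathcal X$. This is unambiguous, since there are no nontrivial automorphisms.

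For $|X|>1$, define a proper subalgebra $X'$ as follows. If $X$ is not reduced, $X'$ is its least $s$-ideal. Otherwise $X'$ is the intersection of the marked classes of all maximal congruences, which is nonempty by (I). Put $v(X)=v(X')$ and $v(\{x\})=x$.

For every surjective homomorphism $\phi:X\to Y$,
$$\phi(v(X))=v(Y).\tag{4}$$
This follows by induction on $|X|$, and we may assume $|Y|>1$. If $X$ is not reduced, then $\phi(X')$ is the least $s$-ideal of $Y$, which is $Y'$ or $Y$. If $X$ is reduced, then $\phi(X')=Y'$ by (I).

Carry out the construction with $s$ and with $\bar s$, and with two markings that differ on every simple algebra. For each of the four choices put $v_h(E)=e(v(r(E)))$.

Property (i) holds because $e$ is admissible. Property (ii) is (4) for the projection $r(E)\to r_i(E_i)$. Also $v_h(V)=e(r(z))=z$.

Finally, let $E\supsetneq V$. Then $r(z)$ has a neighbor $x$ in $r(E)$, say with $s(r(z),x)=x$. While we pass to least $s$-ideals, $x$ survives as long as $r(z)$ does. So the first reduced algebra reached either omits $r(z)$ or has at least two elements. In the latter case the two markings select different points. In both cases one selection differs from $r(z)$, which proves (iii). □

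### 3.2 Moving a solution to a vertex

Let $F_N\subseteq A^{A^{N+1}}$ be the algebra generated by the projections $\xi_0,\dots,\xi_N$. Its elements are the $(N+1)$-ary *terms*. Its coordinates are the words $u\in A^{N+1}$, and its projection on $u$ is the algebra $A_u$ generated by the letters of $u$.

**Lemma 1** *There is a number $M$, depending only on $|A|$, with the following property. For every $N$, some distribution $\lambda\preceq\delta_{\xi_0}$ on $F_N$ is supported on at most $M$ terms, each lying in a vertex.*

*Proof* The *pattern* of a word is the list of its distinct letters in order of first occurrence. We first find a stable $\gamma\preceq\delta_{\xi_0}$ whose marginal at $u$ depends only on the pattern of $u$.

Write $[L]=\{0,\dots,L\}$. A surjection $[L]\to[k]$ is *rigid* if the first preimages of $0,\dots,k$ are increasing. The Graham–Rothschild theorem [9] states the following. Given $k\le N$ and a number of colors, there is an $L$ such that, for every coloring of the rigid surjections $[L]\to[k]$, some rigid $\tau:[L]\to[N]$ gives the same color to all $\sigma\circ\tau$ with $\sigma:[N]\to[k]$ rigid. By iteration, this holds simultaneously for all $k\le\min\{N,|A|-1\}$.

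Take a stable $\gamma_L\preceq\delta_{\xi_0}$ on $F_L$. Color a rigid $\sigma':[L]\to[k]$ by the marginals of $\gamma_L$ at the words $a\circ\sigma'$, for all injective $a:[k]\to A$, rounded to precision $\varepsilon$.

The substitution $\xi_j\mapsto\xi_{\tau(j)}$ is a homomorphism of $F_L$ onto $F_N$ that fixes $\xi_0$. The image of $\gamma_L$ is stable and below $\delta_{\xi_0}$. Its marginals at words with the same pattern agree up to $\varepsilon$. Let $\gamma$ be a limit point as $\varepsilon\to0$. It is stable because there are finitely many cells.

Let $v=v_1$ be given by Proposition 1 for $F_N$. Call two coordinates *alike* if they have the same pattern and the same rule $E_u\mapsto v(E)_u$. The number of classes is bounded in terms of $|A|$. Hence the number of terms that are constant on each class is at most some $M=M(|A|)$.

Call a distribution *regular* if its marginals at alike coordinates give equal expectations to every convex function on $A_u$. This is a linear condition on its barycenter in $P(F_N)$. We claim that the barycenter $\hat\gamma$ of a stable regular $\gamma$ is a convex combination of points $\widehat{v(E')}$ with $v(E')$ constant on the classes. This proves the lemma.

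Use induction on the dimension of the smallest cell $E$ containing the support of $\gamma$. By Observation 1, $E_u$ is the smallest face of $A_u$ that supports the marginal at $u$. So $E_u$ is the same at alike coordinates, and $v(E)$ is constant on the classes.

If $E$ is a vertex, we are done. Otherwise, extend the segment from $\widehat{v(E)}$ through $\hat\gamma$ to the boundary of the polytope of $E$. Its endpoint is the barycenter of a regular distribution on a smaller cell, and induction applies. □

**Proposition 2** *Let $R\subseteq A^n$ be an algebra, let $f$ have degree at most $d$, and let $o\in R$ satisfy $f(o)=1$. There are a set $K_0$ of at most $dM$ items, an algebra $R'$ with $R[o_{K_0}]\subseteq R'\subseteq R$, and a distribution $\mu\preceq\delta_o$ on $R'$ supported on at most $M$ points. Each of these points $z$ lies in a vertex of $R'$ and has $f(z)=1$.*

*Proof* For each $K$ with $|K|\le dM$, list all elements of $R[o_K]$ and tag them with $K$. Let $y^1,\dots,y^N$ be the whole list.

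For a set $J$ of tags, obtain $\mathbf y_J$ from $(o,y^1,\dots,y^N)$ by replacing with $o$ every $y^j$ whose tag is not in $J$. Let $T_1,\dots,T_{M'}$ be the support of $\lambda$ from Lemma 1, and put
$$\Psi(J)=\prod_{h=1}^{M'}f\big(T_h(\mathbf y_J)\big).$$

Expand the product. Each summand reads a set $K$ of at most $dM$ coordinates. Inserting or deleting the tag $K$ does not change these coordinates. Thus $\sum_J\Psi(J)=0$ in $\mathbb F_2$.

Since $\Psi(\emptyset)=1$, some nonempty $J$ has $\Psi(J)=1$. Take $K_0\in J$ and let $R'$ be generated by $\mathbf y_J$. Let $\mu$ be the image of $\lambda$ under the surjective homomorphism $T\mapsto T(\mathbf y_J)$. Observation 1(iii) completes the proof. □

### 3.3 A bounded number of pins suffices

**Lemma 2** *Let $c$ be convex on $R\subseteq A^n$ and let $f$ have degree at most $d$. Suppose that $z$ lies in a vertex $V$ and minimizes $c$ subject to $f=1$. Then $z$ minimizes $c$ on $R[z_K]$ for some $K$ with $|K|\le4d$.*

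*Proof* Normalize $c(z)=0$ and suppose the conclusion fails. Let $\mathcal E$ be the set of cells that contain $V$ and whose other vertices all have negative cost. In particular $V\in\mathcal E$.

Fix $K$ with $|K|\le4d$, and a face $G$ of $R_K$ containing $z_K$. Its preimage $H$ is a face of $R$. By our supposition, $H$ contains a point of negative cost, hence a vertex of negative cost.

Put $c'=c+\varepsilon\rho_V$, with $\rho_V$ interior and $\varepsilon$ small. Then $c'$ is interior. It is zero on $V$, negative on the vertices of negative cost, and positive on all other vertices.

Truncate the face of $P(R)$ that minimizes $\rho_H$ by $c'\le\tau$, where $\tau\ne0$ is close to zero. The result is a nonempty polytope. By the Euler–Poincaré formula it has an odd number of nonempty faces, itself included. Each face crossed by the hyperplane $c'=\tau$ contributes two of them. So the number of cells in $H$ lying entirely below $\tau$ is odd.

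Comparing $\tau>0$ with $\tau<0$ shows that an even number of $E\in\mathcal E$ satisfy $E_K\subseteq G$. Each $E_K$ is a face containing $z_K$. By induction on $G$, an even number of $E\in\mathcal E$ satisfy $E_K=G$.

By Proposition 1(ii), $\prod_{h=1}^4f(v_h(E))$ is a sum of functions, each depending on one projection $E_K$ with $|K|\le4d$. Its sum over $\mathcal E$ is therefore zero in $\mathbb F_2$.

The product equals 1 for $E=V$, so it equals 1 for another $E\in\mathcal E$. By Proposition 1(iii), some $v_h(E)$ has negative cost and $f(v_h(E))=1$. This contradicts the optimality of $z$. □

The next statement extends the enumeration principle that [13] proves for submodular set functions.

**Proposition 3** *Let $c$ be convex on $R\subseteq A^n$ and let $f$ have degree at most $d$. If $o$ minimizes $c$ subject to $f=1$, then $o$ minimizes $c$ on $R[o_K]$ for some $K$ with $|K|\le5dM$.*

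*Proof* Take $K_0$, $R'$ and $\mu$ from Proposition 2. Every $z$ in the support of $\mu$ has $c(z)\ge c(o)$, while the mean cost is at most $c(o)$. So each $z$ is optimal.

Apply Lemma 2 in $R'$ to each $z$. Let $K$ be the union of the resulting sets and $K_0$. The function
$$\rho(x)=\min\{c(y):y\in R'[x_K]\}$$
is convex on $R'$ and equals $c(o)$ on the support of $\mu$. Hence $\rho(o)\ge c(o)$. Finally, $R'[o_K]=R[o_K]$, because $K\supseteq K_0$. □

### 3.4 Searching among the minimizers

The minimizers of a pinned instance form an algebra, and we must find a positive solution in it. A corresponding result over the rationals is in [18]. We need it over $\mathbb F_2$.

**Proposition 4** *Let $Q\subseteq A^n$ be an algebra, given by an oracle that decides whether a partial assignment extends to an element of $Q$. For $f$ of degree at most $d$, one can find $x\in Q$ with $f(x)=1$, or show that none exists, in polynomial time.*

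*Proof* Assume $n\ge d$ and fix one $m$-ary operation $t$ from $\omega$. Let $\iota(x)$ be the vector over $\mathbb F_2$ that has one *block* for each $d$-set $K$ of items, equal to the unit vector indexed by $x_K$. Then $f$ is linear in $\iota(x)$. Moreover,
$$\iota\big(t(x^1,\dots,x^m)\big)=T\big(\iota(x^1),\dots,\iota(x^m)\big)$$
for a multilinear map $T$ that acts blockwise.

If $Y\subseteq A$ is closed under $t$, call a nonempty $Y_0\subseteq Y$ *attracting* when $t(Y_0,Y,\dots,Y)\subseteq Y_0$. Two attracting sets intersect because $t$ is cyclic, so there is a least one. Build $S\subseteq Q$ in three stages.

1. Insert an extension of every extendable assignment of at most $md$ items.
2. For each extendable assignment $a$ of $d$ items, start from $Q[a]$ and process $i=1,\dots,n$. Let $Y$ be the set of labels of item $i$ in the current set. Insert one element of the current set for each label in $Y$. Then pin $i$ to a label in the least attracting subset of $Y$.
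3. While $t$ produces from elements of $S$ an $x$ with $\iota(x)\notin\operatorname{span}\iota(S)$, insert $x$.

This takes polynomial time. The spaces $W=\operatorname{span}\iota(S)$ and $U=\operatorname{span}\iota(Q)$ are closed under $T$. It suffices to prove $W=U$, since we can then evaluate $f$ on $S$.

Suppose otherwise. Project everything on a minimal set of blocks on which $W\ne U$. By stage 1 there are at least $m+1$ such blocks, say $K_0,\dots,K_m$. By minimality, each class of $U/W$ has a representative supported on any one prescribed block.

Let $[x]$ be the class of $\iota(x)$. Choose $x^*$ with $[x^*]\ne0$, and put $a=x^*_{K_0}$. For $x^1,\dots,x^m\in Q[a]$ write $\iota(x^l)=w^l+j^l$, with $w^l\in W$ and $j^l$ supported on $K_l$. In the expansion of $T$, all summands containing two of the $j^l$ vanish.

Consider the summand containing only $j^l$. Modulo $W$, we may replace $j^l$ by a representative supported on $K_0$. On that block, all the vectors $w^1,\dots,w^m$ equal the unit vector of $a$. Hence there are linear maps $\alpha_l$, depending only on $a$, with
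$$[t(x^1,\dots,x^m)]=\sum_l\alpha_l[x^l]\qquad\text{on }Q[a].$$

Some element of $Q[a]$ is in $S$ and has class zero. Cyclicity then shows that all $\alpha_l$ agree on the classes $[x]$, $x\in Q[a]$. Idempotence gives $m\,\alpha_l[x]=[x]$. Thus $m$ is odd and $\alpha_l[x]=[x]$.

Compose with a linear functional that is nonzero on $[x^*]$. We obtain a nonconstant $h:Q[a]\to\mathbb F_2$ that vanishes on $S\cap Q[a]$ and satisfies $h(t(x^1,\dots,x^m))=\sum_lh(x^l)$.

Follow stage 2 for $a$, and suppose $h$ is nonconstant on the current set. It is not a function of $x_i$, because it vanishes on the inserted elements. So for some label of item $i$ it takes both values. The labels with this property form an attracting set. Hence $h$ remains nonconstant after $i$ is pinned. At the end only one element remains, a contradiction. □

## 4 The structure of the statuses

### 4.1 Links and decomposition trees

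This subsection does not use $\omega$. Let $\Lambda$ be a nonzero additive subgroup of $\mathbb R$. A *closed class* is a set $\mathcal F$ of functions $B^k\to\Lambda\cup\{\infty\}$, of all arities, that contains all unary functions and is closed under sums, with arbitrary sharing of variables, and under minimizing out variables. The *domain* of a function is the set where it is finite.

A *link* is a binary $F\in\mathcal F$ for which there are $\alpha\ne\alpha'$ and $\beta\ne\beta'$ with
$$F(\alpha,\beta)+F(\alpha',\beta')<F(\alpha,\beta')+F(\alpha',\beta),\qquad F(\alpha,\beta')<\infty.$$
Rename $\alpha,\beta$ as 0 and $\alpha',\beta'$ as 1. Adding unary functions brings a link to the form
$$G(0,0)=G(0,1)=G(1,1)=0,\qquad G(1,0)\in(0,\infty].\tag{5}$$

A *decomposition tree* of $D\subseteq B^I$ builds $D$ from single tuples by two rules. The first takes a Cartesian product over disjoint sets of coordinates. The second takes the union of at least two sets whose projections on every coordinate are disjoint. We merge consecutive products. There are at most $|I||B|$ leaves, and fewer than $|B|$ unions on any path.

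The following is a weighted analogue of the non-crossing decomposition of [5]. A related condition for counting problems appears in [7].

**Proposition 5** *Let $\mathcal F$ be a closed class without links, and let $F\in\mathcal F$ have nonempty domain $D$. Then $D$ has a decomposition tree, and $F(b)=\sum_ju_j(b_j)$ on $D$ for some $u_j:B\to\Lambda$. Both can be computed by polynomially many minimizations of $F$ under restrictions on single coordinates.*

*Proof* Call a relation *definable* if it is the domain of a member of $\mathcal F$. A definable binary relation cannot contain exactly three corners of a rectangle. So it is a disjoint union of complete bipartite graphs.

*Binary projections determine $D$.* Otherwise, take a minimal projection that excludes a tuple allowed by all binary projections. Restricting and renaming values gives a ternary member of $\mathcal F$ on $\{0,1\}$ whose domain contains $100,010,001$ but not $000$.

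Restricting one coordinate to 0 shows that $110,101,011$ are excluded. Projecting on the first two coordinates then shows that $111$ is included. Now minimize out the third coordinate, with and without a nonconstant unary cost on it. At least one of the two resulting functions is a link.

*The tree.* Write $i\sim j$ if $i\ne j$ and $D_{\{i,j\}}\ne D_i\times D_j$. In that case the bipartite components define a proper definable equivalence on $D_i$.

The union of two definable equivalences $\theta,\theta'$ on $D_i$ is transitive. Otherwise there are $\alpha\,\theta\,\beta\,\theta'\,\gamma$ with $\alpha,\gamma$ related by neither. The composition of $\theta$ and $\theta'$ inside $\{\alpha,\beta,\gamma\}$ then contains exactly three points of $\{\alpha,\gamma\}^2$, which is impossible.

So $\theta\cup\theta'=\theta\circ\theta'$ is a definable equivalence. A union of two proper equivalences is never the full relation. Hence there is a largest proper definable equivalence $\Theta_i$ on $D_i$.

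If $i\sim j$, the pullback of $\Theta_j$ along $D_{\{i,j\}}$ refines $\Theta_i$, and conversely. Thus $D_{\{i,j\}}$ induces a bijection between $D_i/\Theta_i$ and $D_j/\Theta_j$. It follows that $\sim$, together with equality, is an equivalence on the coordinates.

If $\sim$ has several classes, $D$ is the product of its projections on them. If it has one class and $|D|>1$, join the pairs $(i,\alpha)$ and $(j,\beta)$ that occur in a common tuple. This graph is disconnected, and its components give a union step. Recursion yields the tree, and each step needs only binary projections.

*The costs.* At a union step the parts use disjoint values, so their unary functions can be combined. At a product step we need
$$F(x,y)+F(x',y')=F(x,y')+F(x',y).$$
Restrict each coordinate to the at most two values occurring in these tuples. By the tree structure, the restricted domain is a cube, whose directions change disjoint sets of coordinates within single factors. Every second difference in two distinct directions vanishes, since otherwise we obtain a link. Summing second differences gives the identity. The functions $u_j$ are now computed recursively along the tree. □

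### 4.2 Lifting statuses to labels

Let $\mathcal F_\omega$ consist of the functions
$$b\mapsto\min\{\rho(x):x\in R,\ \pi(x_j)=b_j\text{ for }j=1,\dots,k\},$$
where $\rho$ is convex on an algebra $R$, together with the constant $\infty$. Ties show that this is a closed class with $\Lambda=\mathbb R$. Its members satisfy (1) for the induced operations on $B$.

**Observation 2** *The class $\mathcal F_\omega$ has no link.*

*Proof* Given $G$ as in (5), minimize $G(x,y)+G(x',y')$ subject to an opposition between $y$ and $y'$. On $\{0,1\}^2$, the result is positive at $(x,x')=(1,1)$ and zero elsewhere.

Apply (1) to the $m$ cyclically consecutive pairs of $\zeta=(1,0,\dots,0)$. The right side is zero. The output is $(t(\zeta),t(\zeta))$, which equals $(1,1)$ with probability $1/m$. This is a contradiction. □

**Proposition 6** *There is a number $\Delta$, depending only on $|A|$, with the following property. Let $z$ lie in a vertex of an algebra $R\subseteq A^n$. Then there is a map $\psi:\pi(R)\to R$ with $\pi(\psi(b))=b$ and $\psi(\pi(z))=z$, such that each coordinate of $\psi(b)$ depends on at most $\Delta$ coordinates of $b$.*

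*Proof* Let $\rho$ be an interior function whose minimizers form the vertex $V\ni z$. By Proposition 5, its value function on status vectors is a sum $u$ of unary functions. As $u\circ\pi$ satisfies (1) with equality, $\rho-u\circ\pi$ is interior. Its minimizers form a cell $E$ with $\pi(E)=\pi(R)$.

Each set $E^b=\{x\in E:\pi(x)=b\}$ is a cell, and $E^{\pi(z)}=V$. Put $\psi(b)=v_1(E^b)$. By Proposition 1, it remains to bound the number of coordinates of $b$ on which $E^b_i$ depends.

The cell $E^b_i$ is determined by the vertices of $R_i$ that it contains, and $R_i$ has at most $|A|$ vertices. It contains a vertex $V'$ exactly when
$$\min\{\rho_{V'}(x_i):x\in E^b\}=0.$$
As a function of $b$, this minimum belongs to $\mathcal F_\omega$. So it is a sum of unary functions on $\pi(R)$. It takes at most $|A|$ values.

At a product step of the tree of $\pi(R)$, the function is therefore nonconstant on fewer than $|A|$ factors. At a union step there are at most $|B|$ parts, and one coordinate identifies the part. The depth of the tree is bounded in terms of $|B|\le|A|$, and the claim follows. □

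## 5 Dynamic programming and computational complexity

### 5.1 The algorithm

The algorithm of [8] stores two solutions for each weight, one of each sign. We store a basis instead, as in the rank-based method of [2].

Let $D\subseteq B^n$ be given by a decomposition tree. Define the *merit* of $b\in D$ as $\prod_jm_j(b_j)$, for given positive rationals $m_j(\alpha)$.

**Proposition 7** *Fix $k$. In time polynomial in $C$ and the input size one can compute a list $\mathcal L\subseteq D$ with the following property. For every $b\in D$ of weight at most $C$, and every $g$ of degree at most $k$ with $g(b)=1$, some $b'\in\mathcal L$ has $g(b')=1$, no larger weight and no smaller merit.*

*If the merit may decrease by a factor $1-\varepsilon$, the time is polynomial in the input size and $1/\varepsilon$.*

*Proof* Associate with a status vector its indicator vector of all partial assignments on at most $k$ coordinates. These vectors have polynomial dimension, and $g$ is linear in them.

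Process the tree from the leaves, keeping one list for each weight up to $C$. At a union, merge the lists of the parts. At a product, combine the factors one at a time, forming all pairs of entries. After each operation, scan each list by non-increasing merit. Keep an entry only if its vector is independent over $\mathbb F_2$ of those already kept.

A discarded vector is a sum of kept vectors of no smaller merit. If $g$ is 1 on the former, it is 1 on one of the latter. At a product we apply this to $g(\cdot,y)$ and then to $g(x',\cdot)$, both of degree at most $k$. The first claim follows by induction.

For the second claim, give each pair $(j,\alpha)$ an integer score within 1 of $(2n/\varepsilon)\ln m_j(\alpha)$. Index the lists by total score and scan them by non-decreasing weight. There are polynomially many total scores. Vectors with equal scores have merits within a factor $e^{\varepsilon}$. □

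The complete procedure is given in Fig. 1. There, $R$ is the algebra of solutions of finite cost, which we may assume nonempty.

**Fig. 1** Algorithm for PKP(Γ)

> For each assignment $a$ of at most $5dM$ items with $R[a]\ne\emptyset$:
>
> 1. Compute $u(b)=\sum_ju_j(b_j)$ equal to $\min\{c(x):x\in R[a],\ \pi(x)=b\}$ on $\pi(R[a])$. Let $Q=\{x\in R[a]:c(x)=u(\pi(x))\}$.
> 2. For each assignment $a'$ of at most $dM$ items with $Q[a']\ne\emptyset$, apply Proposition 7 to $D=\pi(Q[a'])$, with $k=d\Delta$ and $m_j=|p_j|\,q^{-u_j}$.
> 3. For each listed $b$ of weight at most $C$, use Proposition 4 to search $\{x\in Q:\pi(x)=b\}$ for a solution with $f(x)=1$.
>
> Return the best solution found, if any.

*Proof of Theorem 1(a)* Observation 2 and Proposition 5 provide the functions $u$ and the trees. The recursion in Proposition 5 has bounded depth, so the values of the $u_j$ are polynomially bounded integers.

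The set $Q$ is an algebra, since it is the set of minimizers of $c-u\circ\pi$ on $R[a]$. Every oracle call minimizes $c$ or $c-u\circ\pi$ under pins and restrictions on statuses. By (K2), it takes polynomial time. The time bounds now follow from Proposition 7. If $|B|=1$, there is only one status vector, and the time is polynomial.

For correctness, let $o$ be an optimal solution of positive value, and put $b^*=\pi(o)$. Among the solutions with statuses $b^*$ and $f=1$, it minimizes $c$. Apply Proposition 3 to $\{x\in R:\pi(x)=b^*\}$. It gives an assignment $a$ for which $o\in Q$.

Apply Proposition 2 to $Q$ and $o$. We obtain an assignment $a'=o_{K_0}$, an algebra $Q'$ with $Q[a']\subseteq Q'\subseteq Q$, and a distribution $\mu\preceq\delta_o$. Take $z$ in the support of $\mu$. The number of statuses differing from $b^*$ is a non-negative convex function that vanishes at $o$. Hence $\pi(z)=b^*$.

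Let $\psi$ be given by Proposition 6 for $Q'$ and $z$. Then $g=f\circ\psi$ has degree at most $d\Delta$ on $\pi(Q')\supseteq D$, and $g(b^*)=f(z)=1$.

The list for $(a,a')$ therefore contains a vector $b$ of weight at most $C$ with $g(b)=1$ and merit at least that of $b^*$. The merit of $b^*$ is the optimal value. The point $\psi(b)$ shows that step 3 succeeds for $b$. The solution found lies in $Q$, so its value is the merit of $b$.

The approximate lists give the FPTAS in the same way. □

### 5.2 Hardness

We no longer assume that $\omega$ exists. Let $\mathcal F_\Gamma$ be the class of functions on status vectors obtained by minimizing sums of costs $c_\varphi$, pins, ties and unary status costs, with the statuses of some items prescribed. It is a closed class with $\Lambda=\mathbb Z$, because ties let different sums share a status.

Any such sum can be minimized, with or without a capacity, as an instance of PKP(Γ). We list each factor twice to make it non-negative. Each unary cost is realized by the profit of a tied item of weight zero.

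**Proposition 8** *If $\mathcal F_\Gamma$ has a link, then PKP(Γ) is strongly NP-hard.*

*Proof* We reduce from Clique. Fix a positive $\gamma\in\Lambda$. By repetition, assume $G(1,0)>\gamma$ in (5).

Given a graph and an integer $k$, create an item $x_e$ for each edge and an item $y_v$ for each node, restricted to the statuses in (5). Add the cost $G(x_e,y_v)$ whenever $v\in e$, and the cost $-\gamma$ for $x_e=1$. Give weight 1 to $y_v=1$ and weight 0 to everything else, and set $C=k$.

In an optimal solution, $x_e=1$ exactly when both ends of $e$ have status 1. So the optimal cost is $-\gamma\binom k2$ exactly when the graph has a clique of size $k$. All profits and weights are bounded by constants. □

*Proof of Theorem 1(b)* By Proposition 8, we may assume that $\mathcal F_\Gamma$ has no link. By (K1), VCSP($\Gamma^+$) is NP-hard. We solve it with an oracle for PKP(Γ).

In a given instance, replace each opposition by the restriction of its two variables to the two statuses involved. The resulting function of the status vector belongs to $\mathcal F_\Gamma$. Compute its tree and its unary costs by Proposition 5. The oracle calls have zero weights and bounded profits.

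Consider the factors at the root of the tree; there is just one if the root is not a product. A variable that occurs in an opposition has at most two possible statuses. If it has two, its factor is a union of exactly two parts, and the part determines the status.

The oppositions thus become equalities, disequalities and fixed values among binary choices. The minimum cost of each choice can be read from the tree. Each connected component of this system has at most two solutions, so the instance can be solved in polynomial time.

In both reductions, all positive objective values are powers of $q$. Repeating every factor and profit $r$ times separates distinct values by a factor of at least $q^r$. So a constant-factor approximation would give the exact optimum. □

*Proof of Corollary 1* Suppose every $|\varphi|$ has the stated form. Move its unary factors into the individual profits. The remaining interactions take values in $\{0,\pm1\}$, and their supports are defined by pins, equalities and disequalities. Choosing ternary majority with probability $2/3$ and ternary parity with probability $1/3$ gives a cyclic fractional polymorphism. So Theorem 1(a) applies.

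Conversely, form $\mathcal F_\Gamma$ from the costs $-\ln|\varphi|$, with $\Lambda=\ln\mathbb Q_{>0}$. Propositions 5 and 8 hold for this group. On two values, a decomposition tree describes a set defined by pins, equalities and disequalities. So if there is no link, every $|\varphi|$ has the stated form. If there is a link, the problem is strongly NP-hard. □

## 6 Conclusions

Under the assumptions of Sect. 1, we have determined which finite sets of signed interactions leave the Product Knapsack Problem solvable in pseudo-polynomial time. The same sets admit an FPTAS, and all others are strongly NP-hard. The boundary depends only on absolute values.

The result is a classification, and the algorithm is not meant to be practical: its exponent depends on the very large constant $M$. It would be useful to find the true number of pins needed in Proposition 3. We also leave open the classification for arbitrary rational interactions beyond the binary case, and the classification when pins or ties are not allowed.
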